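\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\guas}{{\bf GUAS}}
\newcommand{\lf}{{\bf LF}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf Linear spaces of matrices in which\\[4pt] switching preserves stability}
\end{center}
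\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
We call a linear space $V$ of real $n\times n$ matrices, containing the identity,
\emph{safe} if arbitrary switching among finitely many Hurwitz elements of $V$ is
always asymptotically stable. The safe Lie algebras are known, and for $n=2$ the
inequality $\det([A_1,A_2])\geq0$ makes $\spn(I,A_1,A_2)$ safe. We study safe spaces
for every $n$. They have dimension at most $n(n+1)/2$, and we list those of maximal
dimension. A space acting transitively on $\C^n$ is safe if and only if it is
symmetrizable. A safe space containing three matrices whose spectral surface has only
nodes is self-adjoint for a possibly indefinite quadratic form. Near a symmetric space
satisfying a nondegeneracy condition, which holds for generic symmetric pairs, the
least number of Hurwitz modes needed to destroy stability is of order $1/\HH$, where
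$\HH$ is an explicit holonomy invariant. It follows that for every $n\geq3$ there are
safe spaces whose stability is not detected by quadratic Lyapunov functions.
\end{abstract}

\section{Introduction}

Let $\M$ be a finite set of real $n\times n$ Hurwitz matrices, $n\geq 2$, and consider
the switched system
\begin{equation}\label{sw}
\dot z(t)=A(t)z(t),\qquad z\in\R^n,
\end{equation}
where $A(\cdot):[0,\infty[\,\to\M$ is measurable. The simplest conditions ensuring that
\eqref{sw} is globally uniformly asymptotically stable (\guas) require no stability
margin. They only ask that the modes lie in a suitable linear space, such as the
symmetric or the upper triangular matrices. We call a linear space $V$ containing the
identity \emph{safe} if \eqref{sw} is \guas\ for every finite set $\M\subset V$ of
Hurwitz matrices. Our problem is to find the safe spaces.

For Lie algebras the problem was solved by Agrachev and Liberzon \cite{AL}, following
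\cite{LHM}: a matrix Lie algebra containing the identity is safe exactly when its Levi
factor is compact. Perturbed versions of Lie-algebraic conditions are given in
\cite{ABL}, with tolerances that depend on the stability margins of the modes. See
\cite{Lib} for a history of the subject.

The planar theory shows that Lie algebras do not exhaust the question. From the
classification of planar pairs, begun in \cite{Bos}, Balde, Boscain and Mason deduced
that two Hurwitz matrices with $\det([A_1,A_2])\geq0$ have a common quadratic Lyapunov
function \cite[Corollary~1]{BBM}. By their normal forms, $\spn(I,A_1,A_2)$ is then safe.
This covers an open set of pairs which, together with $I$, generate all of
$\mathfrak{gl}(2,\R)$. We know of no counterpart for $n\geq3$. Structural conditions
matter more in higher dimension, since general tests break down: periodic signals decide
stability for $n\leq3$ \cite{BM} but not for $n\geq4$ \cite{Mor}, and uniform stability
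is undecidable for large $n$ \cite{SLL}.

Our first result (Theorem~\ref{t-main}) restricts the safe spaces in every dimension.
It has four parts.

\begin{description}
\item[S1:] a safe space has dimension at most $n(n+1)/2$. Those of maximal dimension are,
up to similarity, the spaces of block triangular matrices with symmetric diagonal blocks.
For $n=2$ this is the condition $\det([A_1,A_2])\geq0$, together with its converse.

\item[S2:] a space acting transitively on $\C^n$ is safe if and only if all its elements
are symmetric in one system of coordinates. The same holds under two conditions that are
generic as soon as $\dim V\geq\max(4,n+1)$.

\item[S3:] if a safe space contains three matrices whose spectral surface has at most
ordinary double points, then it is \emph{reciprocal}, that is, self-adjoint for a
nondegenerate, possibly indefinite, quadratic form. The same holds for pairs of
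$3\times3$ matrices with a smooth spectral curve, which must therefore satisfy
$\det([A_1,A_2])=0$.

\item[S4:] for a pair with a smooth spectral curve, safety requires $\RR=1$. Here $\RR$
is the factor by which the dominant eigenvector is multiplied when it is carried around
the marginally stable modes. For $n\geq3$ the safe pairs have measure zero.
\end{description}

Our second result (Theorem~\ref{t-near}) is a stability criterion. Near a nondegenerate
symmetric tuple, for instance a generic symmetric pair, this holonomy is the only
obstruction. Its size determines, up to constant factors, how many Hurwitz modes are
needed to produce instability. For a bounded number of modes we thus get an open
condition, in every dimension, that involves no stability margin. When the holonomy
vanishes we get safe spaces of a new kind: unlike the symmetric, triangular and compact
ones, they contain Hurwitz families with no common quadratic Lyapunov function
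(Corollary~\ref{c-main}). We do not obtain a list of all safe spaces.
Remark~\ref{r-open} says what is left.

The holonomy in question is the geometric phase of adiabatic theory \cite{Berry,GW}. We
study it by means of determinantal representations of plane curves \cite{BV,Bea,Vin}.
Part {\bf S1} parallels a theorem on spaces of diagonalizable matrices \cite{Dob}. That
a space of matrices with real spectra need not be symmetrizable goes back to Lax
\cite{Lax}.

Section~\ref{s-stab} fixes the terminology. In Section~\ref{s-2} we introduce the
invariants and state the results. Sections~\ref{s-norm} and~\ref{s-variety} contain
preliminary lemmas, and the proofs are in Sections~\ref{s-proof1} and~\ref{s-proof2}.

\subsection{Notions of stability}\label{s-stab}

\begin{Definition}
The system \eqref{sw} is \guas\ if there are $C,\gamma>0$ such that every trajectory
satisfies $|z(t)|\leq Ce^{-\gamma t}|z(0)|$ for $t\geq0$. A \emph{quadratic Lyapunov
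function} (quadratic \lf) is a positive definite form $z^TQz$ such that $A^TQ+QA$ is
negative definite for all $A\in\M$.
\end{Definition}

Throughout, $V=\spn(I,A_1,\dots,A_m)$ is a subspace of $\R^{n\times n}$ of dimension
$m+1$.

\begin{Definition}
We denote by $N(V)$ the least cardinality of a finite set $\M\subset V$ of Hurwitz
matrices for which \eqref{sw} is not \guas. If there is no such set, we put
$N(V)=\infty$ and say that $V$, or the tuple $(A_1,\dots,A_m)$, is \emph{safe}.
\end{Definition}

Safety is invariant under changes of coordinates and passes to subspaces containing $I$.

\section{Stability conditions for linear spaces of matrices}\label{s-2}

Let $\al(A)$ be the largest real part of an eigenvalue of $A$. We say that $V$ is
\emph{reciprocal} if there is an invertible real symmetric matrix $S$ with
\begin{equation}\label{rec}
A^TS=SA\qquad\text{for all }A\in V,
\end{equation}
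and \emph{symmetrizable} if $S$ can be chosen positive definite. The \emph{spectral
variety} of $V$ is the hypersurface
$$X_V=\{[M]\in\PP(V_\C):\det M=0\},$$
where $V_\C$ is the complex span of $V$. Its singular points are those at which the
differential of $\det|_{V_\C}$ vanishes. For $m=2$ it is a plane curve of degree $n$.
For $m=n=2$ its coefficients are the traces and determinants of $A_1,A_2$ and twice the
invariant $\Gamma(A_1,A_2)$ of \cite{BBM}.

\begin{Definition}
The space $V$ is
\begin{itemize}
\item \emph{transitive} if $V_\C\,x=\C^n$ for every $x\in\C^n\setminus\{0\}$;
\item \emph{rich} if $V_\C\,x=\C^n$ for a kernel vector $x$ of some $M\in V_\C$ of rank
$n-1$;
\item \emph{nodal} if it has a four-dimensional subspace $W\ni I$ such that the surface
$X_W$ has no singularities other than ordinary double points.
\end{itemize}
\end{Definition}

\begin{Remark}\label{r-gen}\rm
These conditions are generic, both among all tuples and among the tuples satisfying
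\eqref{rec} for a fixed $S$. Since all $S$ are equivalent over $\C$, it is enough to look
at symmetric matrices. Those of corank two have codimension three, and the determinant
has an ordinary double point transversally to them. Those of higher corank have
codimension six. So, by Bertini's theorem, $X_V$ is generically smooth for $m=2$ and $V$
is generically nodal for $m\geq3$. Both conditions are Zariski open. Richness is generic
for $m\geq n$, as one sees by perturbing the span of $I$ and the matrices
$e_1e_j^T+e_je_1^T$. Transitivity is generic for $m\geq2n-2$, since the Hankel matrices
are transitive.
\end{Remark}

Let $m\geq2$. For $\xi$ in the unit sphere $\Sph^{m-1}$ put $A_\xi=\sum\xi_iA_i$. Suppose
that $\al(A_\xi)$ is a simple eigenvalue of $A_\xi$ for every $\xi$. Let $x(\xi)$ and
$l(\xi)$ be a right (column) and a left (row) eigenvector, with $|x|=1$ and $lx=1$. They
are defined up to a common sign, so $l\,dx$ is a $1$-form on $\Sph^{m-1}$. We set
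$$\HH:=\sup_\gamma\frac1{|\gamma|^2}\Big|\oint_\gamma l\,dx\Big|
\qquad\text{and, if }m=2,\qquad
\RR:=\exp\oint_{\Sph^1}l\,dx .$$
Here $\gamma$ ranges over the nonconstant piecewise smooth loops in $\Sph^{m-1}$ and
$|\gamma|$ is the length. The integrals do not depend on the normalization of $x$, hence
on the coordinates in $\R^n$. For $m=2$ we have $\HH=|\log\RR|/4\pi^2$.

\begin{Definition}
A tuple $B=(B_1,\dots,B_m)$ of symmetric matrices, $m\geq2$, is \emph{regular} if, for
every $\xi\in\Sph^{m-1}$, the largest eigenvalue of $B_\xi$ is simple and its eigenvector
is not an eigenvector of $B_\eta$ for any unit vector $\eta\neq\pm\xi$.
\end{Definition}

Every symmetric pair with a smooth spectral curve is regular. Indeed, smoothness excludes
both kernels of dimension two and common eigenvectors. For $2\leq m\leq n-1$ a direct
check shows that the following tuple is regular:
\begin{equation}\label{arrow}
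B_i=e_1e_{i+1}^T+e_{i+1}e_1^T,\qquad i=1,\dots,m.
\end{equation}

\subsection{Statement of the results}

\begin{Theorem}\label{t-main}
The following hold for $V=\spn(I,A_1,\dots,A_m)$.
\begin{description}
\item[S1] If $V$ is safe then $\dim V\leq n(n+1)/2$. If $\dim V=n(n+1)/2$, then $V$ is
safe if and only if, for some block sizes, it is similar to the space of all block upper
triangular matrices with symmetric diagonal blocks.

\item[S2] Let $V$ be transitive, or both nodal and rich. Then $V$ is safe if and only if
it is symmetrizable.

\item[S3] If $V$ is safe and nodal, then it is reciprocal. The same holds if $V$ is safe,
$m=2$, $n=3$ and $X_V$ is smooth. In this last case $\det([A_1,A_2])=0$.

\item[S4] If $V$ is safe, $m=2$ and $X_V$ is smooth, then $\al(A_\xi)$ is a simple
eigenvalue of $A_\xi$ for every $\xi$, and $\RR=1$. For $n\geq3$ the set of all safe pairs
has Lebesgue measure zero.
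\end{description}
\end{Theorem}

\begin{Theorem}\label{t-near}
Let $B$ be a regular symmetric tuple. There are $c,C>0$ such that, for every real tuple
$A=(A_1,\dots,A_m)$ close enough to $B$,
$$\frac c\HH\leq N(V)\leq\frac C\HH\qquad\text{and}\qquad\HH\leq C\,|A-B|.$$
In particular $V$ is safe if and only if $\HH=0$, which for $m=2$ means $\RR=1$.
\end{Theorem}

\begin{Corollary}\label{c-main}
\begin{enumerate}
\item[(i)] Let $k\geq1$. Every symmetric pair with a smooth spectral curve has a
neighborhood, in the space of all pairs $(A_1,A_2)$, in which any $k$ Hurwitz elements of
$\spn(I,A_1,A_2)$ define a \guas\ system.
\item[(ii)] If $2\leq m\leq n-2$, or $(m,n)=(2,3)$, there are safe spaces that are
reciprocal but not symmetrizable. They can be chosen nodal if $m\geq3$, and with $X_V$
smooth if $m=2$.
\item[(iii)] If $m=2$ and $n\geq4$, there are safe spaces with $X_V$ smooth that are not
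reciprocal.
\end{enumerate}
The spaces constructed in (ii) and (iii) contain finite sets of Hurwitz matrices with no
quadratic \lf.
\end{Corollary}

\begin{Remark}\label{r-open}\rm
Irreducibility cannot replace the hypotheses of {\bf S2} and {\bf S3}. Take $V$ as in
(iii) and form the Kronecker sums $A\otimes I+I\otimes B$, with $A\in V$ and $B$ symmetric
of any fixed size. This space is irreducible and not reciprocal. It is safe, because $\al$
is additive on Kronecker sums and the transition matrices are tensor products.

We do not classify the safe spaces of nonmaximal dimension that fall outside {\bf S2}. In
particular, away from the regular symmetric tuples, we do not know which of the spaces
allowed by {\bf S3} and {\bf S4} are safe.
\end{Remark}

\section{Proof of the main results}

\subsection{Extremal norms and dominant eigenvectors}\label{s-norm}

The first lemma uses a standard trace argument for matrix semigroups (see \cite{RR}).

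\begin{Lemma}\label{l-norm}
Let $V$ be safe, and suppose that $\R^n$ is a direct sum of irreducible $V$-invariant
subspaces. Then there is a norm $v$ on $\R^n$ whose operator norm satisfies
$\|e^{tA}\|\leq e^{t\al(A)}$ for all $A\in V$ and $t\geq0$.
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{l-norm}.}
Let $G$ be the semigroup generated by the matrices $e^{t(A-\al(A)I)}$, with $A\in V$ and
$t\geq0$. Its elements have spectral radius at most one. Otherwise, subtracting $\eps I$
from the finitely many matrices $A-\al(A)I$ involved, we would get Hurwitz modes and an
unstable periodic signal.

The span of $G$ is the algebra generated by $V$. It is semisimple, so the form $\tr(gh)$
is nondegenerate on it. Choose a basis $(h_j)$ of this algebra inside $G$. Since
$|\tr(gh_j)|\leq n$ for all $g\in G$, the semigroup is bounded. Take
$v(z)=\sup_{g\in G}|gz|$.\qed

Let $d(A)$ be the number of eigenvalues of $A$ with real part $\al(A)$, counted with
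multiplicity. It is upper semicontinuous, so it is locally constant on a dense open subset
of $V$, and the set $\{d=1\}$ is open. Note that $V$ has no proper invariant subspace in
$\C^n$ if it is transitive. The same is true if it contains a pair with a smooth spectral
curve, since a smooth plane curve is irreducible.

\begin{Lemma}\label{l-simple}
Let $V$ be safe. Suppose that $V$ is transitive, or that $m=2$ and $X_V$ is smooth. Then
$d=1$ on a dense open subset of $V$.
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{l-simple}.}
Let $d$ be constant near $A$, and assume without loss of generality that $\al(A)=0$. Let
$P$ be the spectral projection associated with the $d$ imaginary eigenvalues, and let
$E\subset\R^n$ be its range. Near $A$, the function $\al$ is the mean of a separated group
of $d$ eigenvalues, so it is smooth.

Since $e^{tA}$ is bounded for $t\geq0$, there are times $t_k\to\infty$ with
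$e^{t_kA}\to P$. Hence $\|P\|\leq1$, and $e^{-tA}|_E=\lim e^{(t_k-t)A}|_E$ is a
contraction. The generators of contraction semigroups on $(E,v)$ form a closed convex
cone. This cone contains $-A|_E$. Since $\|P\|\leq1$, it also contains
$P\big(A+\delta B-\al(A+\delta B)I\big)|_E$ for $B\in V$ and $\delta\in\R$. Adding,
dividing by $|\delta|$ and letting $\delta\to0^\pm$, we find that it contains both of
$$\pm\big(PB|_E-\al'(A;B)I\big),$$
where $\al'(A;B)$ is the derivative in the direction $B$. So these operators generate
isometries of $(E,v)$. The isometry group is compact, hence they are all skew for one
inner product on $E$. Extend this product bilinearly to $E_\C$. If $x\in E_\C$ is nonzero
and $\langle x,x\rangle=0$, then the nonzero row $l=\langle x,P\,\cdot\,\rangle$ satisfies
\begin{equation}\label{blind}
lBx=0\qquad\text{for all }B\in V.
\end{equation}
Such an $x$ exists when $d\geq2$, and then $V$ is not transitive.

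Now let $m=2$, let $X_V$ be smooth, and suppose that $d\geq2$ on an open set. Shrinking it,
we can assume that $d$ is constant and all eigenvalues are simple there. Then $x$ can be
taken to be an eigenvector with a nonreal eigenvalue, and $l$ is a left eigenvector for the
conjugate eigenvalue. Write
$$M=y_1A_1+y_2A_2-sI,\qquad M'=y_1A_1+y_2A_2-s'I.$$
By \eqref{blind}, the equations
$$\det M=\det M'=0,\qquad \adj(M')\,B\,\adj(M)=0\quad\text{for all }B\in V$$
have infinitely many solutions $[y_1:y_2:s:s']\in\C\PP^3$. A projective algebraic set of
positive dimension meets every hyperplane, so there is a solution with $s=s'$. At this
solution $\adj M$ has rank one and $\tr(B\adj M)=0$ for all $B\in V$. This means that $[M]$
is a singular point of $X_V$, a contradiction.\qed

\begin{Lemma}\label{l-phase}
Let $V$ and $v$ be as in Lemma~\ref{l-norm}. On a subset of $V$ where $\al(A)$ is a simple
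eigenvalue of $A$, let $x(A)$ and $l(A)$ be real right and left eigenvectors with $lx=1$.
Then
\begin{equation}\label{CS}
|l(A)x(A')|\;|l(A')x(A)|\leq1 .
\end{equation}
If the subset is open and $x,l$ are smooth, then $l\,dx=d\log v(x)$.
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{l-phase}.}
The projection $xl$ is the limit of $T^{-1}\int_0^Te^{t(A-\al(A)I)}dt$ as $T\to\infty$, so
its norm is at most one. Therefore $|l(A)x(A')|\,v(x(A))\leq v(x(A'))$. Exchanging $A$ and
$A'$ gives \eqref{CS}, and for $A'$ near $A$ it gives
$$\log|l(A)x(A')|\leq\log v(x(A'))-\log v(x(A))\leq-\log|l(A')x(A)|.$$
Both bounds vanish at $A'=A$ and have differential $l\,dx$ there.\qed

\subsection{Eigenvectors on the spectral variety}\label{s-variety}

At a smooth point $[M]$ of $X_V$ the matrix $M$ has rank $n-1$. Its right and left kernels
define holomorphic line bundles $\K$ and $\K'$ on the smooth part of $X_V$. For local
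frames $x$ and $l$, the differential of the determinant is a nonzero multiple of
$B\mapsto lBx$. If $\det|_{V_\C}$ is irreducible then $lx$ is not identically zero, and we
put
$$\omega=\frac{l\,dx-dl\,x}{lx}.$$
Replacing $(x,l)$ by $(fx,gl)$ adds $d\log(f/g)$ to $\omega$. Thus $\omega$ defines a
meromorphic connection on $\mathrm{Hom}(\K,\K')$, for which the local isomorphism
$x\mapsto e^hl$ is parallel when $dh=\omega$. In frames with $lx=1$ we have
$\omega=2\,l\,dx$.

\begin{Lemma}\label{l-curve}
Suppose that a complex projective plane through $[I]$ meets $X_V$ transversally at a smooth
point, and that $lx$ does not vanish identically on the germ of the intersection. Then
$\omega$ restricts to a holomorphic form on this germ.
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{l-curve}.}
Parametrize the germ as $M=A+sI+tB$ with $(\dot s,\dot t)\neq0$. From
$\dot Mx+M\dot x=0$ and $l\dot M+\dot lM=0$ we get $l\dot Mx=0$ and
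$l\dot M\dot x=-\dot lM\dot x=\dot l\dot Mx$. Hence the vectors
$$(lx,\ lBx)\qquad\text{and}\qquad(l\dot x-\dot lx,\ lB\dot x-\dot lBx)$$
are both annihilated by $(\dot s,\dot t)$. The first is nonzero by transversality, so the
second is a holomorphic multiple of it.\qed

\begin{Lemma}\label{l-S}
\begin{enumerate}
\item[(a)] Suppose that $V$ has no proper invariant subspace in $\C^n$ and contains a matrix
with a simple eigenvalue. Then a nonzero complex solution $S$ of \eqref{rec} is unique up
to a factor, and is a multiple of an invertible real symmetric matrix.
\item[(b)] Let $m=2$ and let $X_V$ be smooth. Every holomorphic bundle map $\K\to\K'$ has the
form $x\mapsto(Sx)^T$ for a constant matrix $S$. Every constant $S$ that maps $\K$ into
$\K'$ in this way satisfies \eqref{rec}.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{l-S}.}
(a) Invertibility and uniqueness follow from Schur's lemma. Since $\bar S$ and $S^T$ are
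solutions too, we can take $S$ real, and $S^T=\pm S$. If $x$ is an eigenvector for a simple
eigenvalue, then $(Sx)^T$ is a left eigenvector for it. So $x^TSx\neq0$, and $S$ is not
skew.

(b) This is the usual correspondence between determinantal representations and line bundles
\cite{Bea,Vin}. On $\C\PP^2$ we have the exact sequence
\begin{equation}\label{res}
0\longrightarrow\OO(-1)^n\xrightarrow{\ M^T\ }\OO^n\longrightarrow\K^*\longrightarrow0 .
\end{equation}
Since $H^1(\OO(-1))=0$, every section of $\K^*$ comes from a constant linear form. This
gives $S$. The components of $M^TSx$ are linear in $M$ and in $x$, and they vanish on $\K$.
By \eqref{res} twisted by $\OO(1)$, they are constant combinations of the components of
$Mx$. So $M^TS=S'M$ for a constant $S'$, and $M=I$ gives $S'=S$.\qed

\subsection{Proof of Theorem~\ref{t-main}}\label{s-proof1}

\noindent{\bf Proof of S1.}
The spaces in the statement are safe: the Euclidean norm decays exponentially for each
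diagonal block, and a cascade of \guas\ linear systems is \guas.

Conversely, let $V$ be safe. Put it in block upper triangular form with irreducible diagonal
blocks, of sizes $n_1,\dots,n_r$. The space $\bar V$ of block diagonal parts is safe, and
Lemma~\ref{l-norm} applies to it. So $\bar V$ contains no nonzero nilpotent matrix. In
particular it meets trivially the space $\mathfrak n$ of block diagonal, strictly upper
triangular matrices. Hence
$$\dim V\leq\dim\bar V+\sum_{i<j}n_in_j
\leq\sum_i\frac{n_i(n_i+1)}2+\sum_{i<j}n_in_j=\frac{n(n+1)}2 .$$

Suppose that equality holds. Then $V$ contains all strictly block upper triangular matrices.
Moreover, for every choice of bases in the blocks, $\bar V$ is a complement of $\mathfrak n$
in the block diagonal matrices. So every diagonal matrix is the diagonal part of an upper
triangular element of $\bar V$.

Let $F$ be a subspace of the $i$-th block, and choose a basis of this block that begins with
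a basis of $F$. Take an upper triangular $P\in\bar V$ whose diagonal entries are $1$ at the
positions of $F$ and $0$ elsewhere. Both $e^{t(P-I)}$ and $e^{-tP}$ are contractions for
$t\geq0$, so $P$ is diagonalizable. Thus $P$ is a projection onto $F$ that vanishes on the
other blocks, and $P=\lim_{t\to\infty}e^{t(P-I)}$ has norm at most one.

Let $V_i$ be the space of elements of $\bar V$ supported in the $i$-th block. We claim that,
in a suitable basis, it contains all symmetric matrices of size $n_i$. This is clear for
$n_i=1$.

For $n_i\geq3$ we use Kakutani's theorem \cite{Kak}: a real normed space of finite dimension
at least three, in which every subspace is the range of a projection of norm at most one, is
Euclidean. The projections above are then orthogonal, and those of rank one span the
symmetric matrices.

For $n_i=2$, the space $V_i$ contains the identity of the block and two noncommuting
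projections. So its traceless part contains a plane, on which the determinant has no
nontrivial zero. On traceless matrices the determinant has one positive and two negative
squares. Hence the plane is the trace-orthogonal complement of a traceless $J$ with
$\det J>0$. In a basis where $J$ is skew, it is the plane of traceless symmetric matrices.

This proves the claim. By the dimension count $\bar V$ contains nothing else.\qed

\noindent{\bf Proof of S3 in the nodal case.}
A general triple in $V$ spans, together with $I$, a space whose surface has at most nodes.
By Bertini's theorem a general pair has a smooth curve, and a general element has simple
eigenvalues. So we can fix $A_1,A_2\in V$ with the following properties: $A_1$ has simple
eigenvalues; the curve of $(A_1,A_2)$ is smooth; and, for general $A_3\in V$, the curve of
$(A_1,A_3)$ is smooth and the surface $X$ of $W=\spn(I,A_1,A_2,A_3)$ has at most nodes.

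Fix such an $A_3$. The surface $X$ is irreducible, so its smooth part $X^\circ$ is connected.
We show in three steps that $\K$ and $\K'$ are isomorphic over $X^\circ$.

\emph{The form $\omega$ is closed.} By Lemma~\ref{l-simple} applied to $(A_1,A_2)$, the open
set $\{d=1\}$ of $W$ is not empty. The corresponding points $[A-\al(A)I]$ form an open subset
of the real locus of $X^\circ$. On it $d\omega=0$, by Lemma~\ref{l-phase}. By analytic
continuation $d\omega=0$ on $X^\circ$.

\emph{The form $\omega$ has no poles on $X^\circ$.} Let $p$ be a general point of a component
of the curve $\{lx=0\}$, and let $\zeta$ be a reduced local equation of that component. Being
closed, $\omega$ can be written near $p$ as
$$\omega=c\,\frac{d\zeta}\zeta+d\Big(\frac g{\zeta^k}\Big),$$
with $c$ constant, $g$ holomorphic, and $g(p)\neq0$ if $k>0$. Since $[I]\notin X$, a general
plane through $[I]$ and $p$ cuts $X$ transversally at $p$, along a germ not contained in
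$\{\zeta=0\}$. If $k>0$ or $c\neq0$, the restriction of $\omega$ to this germ has a pole. This
contradicts Lemma~\ref{l-curve}.

\emph{The monodromy is trivial.} Near a node, $X$ is the quotient of a ball in $\C^2$ by
$\sigma(u)=-u$. The pullback of $\adj M$ to the ball is even, and has rank one off the origin.
The ring of holomorphic germs is factorial, so $\adj M=xl$ with $x$ and $l$ holomorphic and
nonzero off the origin. Then $x\circ\sigma=fx$ and $l\circ\sigma=f^{-1}l$, where $f$ is a unit
by Hartogs' theorem and $f(0)=\pm1$. Multiply $x$, and divide $l$, by the unit $1+f(0)f$.
After this change $x\circ\sigma=f(0)x$ and $l\circ\sigma=f(0)l$.

In these frames $\omega$ is closed, $\sigma$-invariant and holomorphic off the origin. So it
extends to the origin and equals $dh$ with $h$ even. The parallel isomorphism
$x\mapsto e^hl$ is therefore $\sigma$-invariant, and descends to a punctured neighborhood of
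the node. It follows that the local system of parallel sections extends from $X^\circ$ to $X$.
Every surface in $\C\PP^3$, singular or not, is simply connected by the Lefschetz theorem
\cite{Dim}. Hence there is a global parallel isomorphism $\K\to\K'$ over $X^\circ$.

Restrict this isomorphism to the curves of $(A_1,A_2)$ and $(A_1,A_3)$. By
Lemma~\ref{l-S}(b) it is given on them by constant matrices $S$ and $S'$, which satisfy
\eqref{rec} for the respective pairs. The common points of the two curves carry the $n$
eigenvectors of $A_1$, so $S=S'$. By Lemma~\ref{l-S}(a), $S$ is determined up to a factor by
$(A_1,A_2)$, and can be taken real, symmetric and invertible. Thus $A_3^TS=SA_3$ for general
$A_3\in V$, and hence for all $A_3\in V$.\qed

\noindent{\bf Proof of S2.}
A symmetrizable space is safe. For the converse, let $V$ be safe. Take $M\in V$ with
$\al(M)=0$ and $d(M)=1$, and let $M^\#$ be the matrix that vanishes on $x$ and inverts $M$ on
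$\ker l$. With a suitable normalization, the derivatives of $x$ and $l$ at $M$ in the direction
$B$ are $-M^\#Bx$ and $-lBM^\#$. In particular:
\begin{equation}\label{open}
\text{if }Vx=\R^n,\text{ the dominant eigenvectors fill a neighborhood of }x.
\end{equation}

We first show that $V$ is reciprocal if it is transitive. Matrices $M$ as above exist by
Lemma~\ref{l-simple}. The form $l\,dx$ is closed by Lemma~\ref{l-phase}, which means that
$$lB(M^\#)^2Cx=lC(M^\#)^2Bx\qquad\text{for all }B,C\in V_\C.$$
Suppose that $Bx=0$. Since $Cx$ is arbitrary, we get $lB(M^\#)^2=0$. Together with $lBx=0$
this gives $lB=0$.

For nonzero complex $x$ and $l$ put
$$p(x)=\{B\in V_\C:Bx=0\},\qquad q(l)=\{B\in V_\C:lB=0\}.$$
Transitivity says that $lV_\C\,x\neq\{0\}$ for all such $l$ and $x$. So both spaces have
codimension $n$, and $p,q$ are morphisms from $\C\PP^{n-1}$ to a Grassmannian. We have shown
that $p(x)=q(l)$ for the dominant eigenvectors of any $M$ as above. By \eqref{open} and its
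analogue for rows, these $x$ and these $l$ are Zariski dense. So $p$ and $q$ have the same
image. Since $p(x)=q(l)$ contains $M$, which has rank $n-1$, the fibers of $p$ and $q$ over this
point are single points.

A nonconstant morphism from a projective space is finite. Thus $p$ and $q$ are finite and
birational onto their common image, and each of them is its normalization. So they differ by an
automorphism of $\C\PP^{n-1}$: there is an invertible $S$ with $p(x)=q((Sx)^T)$ for all
$x\neq0$. The surjections $B\mapsto Bx$ and $B\mapsto B^TSx$ then have the same kernel, so
$B^TSx=H(x)Bx$ for a unique matrix $H(x)$. The function $H$ is holomorphic on $\C\PP^{n-1}$,
hence constant, and $B=I$ gives $H=S$. By Lemma~\ref{l-S}(a), $V$ is reciprocal.

If $V$ is nodal and rich, it is reciprocal by the nodal case of {\bf S3}. Moreover $X_V$ is
irreducible, and the real points $[M]$ considered above are Zariski dense in it. By richness,
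one of them satisfies $Vx=\R^n$.

In both cases, then, $l=x^TS/(x^TSx)$ for a real symmetric invertible $S$, and the dominant
eigenvectors fill a neighborhood of some $x$. Replacing $S$ by $-S$ if necessary, assume that
$x^TSx>0$. Then \eqref{CS} reads
$$(x^TSy)^2\leq(x^TSx)(y^TSy)\qquad\text{for all }y\text{ near }x.$$
Taking $y=x+u$ with $x^TSu=0$ gives $u^TSu\geq0$. So $S$ is positive definite.\qed

\noindent{\bf Proof of S4 and of the remaining case of S3.}
Let $V$ be safe, with $m=2$ and $X=X_V$ smooth. By Lemma~\ref{l-simple} and continuity,
$\al(A_\xi)$ is an eigenvalue of $A_\xi$ for every $\xi$. It is semisimple by
Lemma~\ref{l-norm}, and its eigenspace is a line because $X$ is smooth. So it is simple, and
Lemma~\ref{l-phase} gives $\RR=1$.

From now on let $n\geq3$, so that $X$ has genus $g=(n-1)(n-2)/2\geq1$. The loop
$\xi\mapsto[A_\xi-\al(A_\xi)I]$ is simple. Otherwise the analytic branches $\al(A_\xi)$ and
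$-\al(-A_\xi)$ would meet at a simple eigenvalue and hence coincide, giving $d\equiv n$. So the
loop is an oval of the real locus of $X$.

This oval does not separate the Riemann surface $X$. If it did, complex conjugation would
exchange the two sides, and the oval would be the whole real locus. But a smooth plane curve of
degree $n$ that is separated by its real locus has at least $n/2$ real components \cite{Rok}.
We can therefore take the oval as the cycle $a_1$ of a canonical homology basis $(a_j,b_j)$. Let
$\nu=(\nu_1,\dots,\nu_g)$ be the normalized holomorphic differentials, $\vartheta$ the Riemann
theta function, $E$ the prime form, and $\Delta$ the associated square root of the canonical
bundle \cite{Fay}.

Put $L=\K^*(-1)$ and $L'=\K'^*(-1)$. By \eqref{res}, $L$ has no cohomology, so it has degree
$g-1$. The matrix $\adj M$ trivializes $\K\otimes\K'\otimes\OO(n-1)$, so $L\otimes L'=\OO(n-3)$
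is the canonical bundle. Hence
$$L=\Delta\otimes L_e,\qquad L'=\Delta\otimes L_{-e},\qquad\vartheta(e)\neq0,$$
where $e\in\C^g$ and $L_e$ is the flat bundle with multipliers $1$ along $a_j$ and
$\exp(-2\pi ie_j)$ along $b_j$. We claim that
\begin{equation}\label{theta}
\RR^2=\exp\big(2\,\partial_1\log\vartheta(e)\big).
\end{equation}

To see this, choose the frames $x$ and $l$ using the same local trivialization of $\Delta(1)$
for both, and flat trivializations of $L_{\pm e}$. For $p,q\in X$, the linear form
$C\mapsto l(q)Cx(p)$ on $V_\C$ vanishes at $M(p)$ and at $M(q)$. So
$$l(q)Cx(p)=\kappa(p,q)\,\mathrm{vol}\big(C,M(p),M(q)\big),$$
where $\mathrm{vol}$ is a volume form on $V_\C$. Here $\kappa$ is a section of $L$ in $p$ and of
$L'$ in $q$, whose only singularity is a simple pole along the diagonal. Since $L$ has no
holomorphic sections, $\kappa$ is a constant multiple of the Szeg\H{o} kernel
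$\vartheta(e+\int_q^p\nu)/E(p,q)$ (see \cite{Fay,BV}). Both $E(p,q)$ and
$\mathrm{vol}(I,M(p),M(q))$ are antisymmetric. Therefore $l(q)x(p)$ is the product of
$\vartheta(e+\int_q^p\nu)$ and a symmetric function of $(p,q)$. Its logarithmic derivative in
$p$, minus that in $q$, evaluated on the diagonal, is
$$\omega=2\sum_j\partial_j\log\vartheta(e)\,\nu_j .$$
The isomorphism $x\mapsto l$ is single-valued along $a_1$, both in these frames and in the frames
that define $\RR$. Computing the holonomy along $a_1$ in the two ways gives \eqref{theta}.

By continuing the simple eigenvalue $\al(A_\xi)$, we extend $\RR^2$ to a holomorphic function of
complex pairs near $(A_1,A_2)$. Every bundle of degree $g-1$ on $X$ without sections comes from a
complex pair with spectral curve $X$ \cite{Bea,Vin}. This pair is read off from the multiplication
maps $H^0(L(1))\to H^0(L(2))$ by the three coordinates, so locally it can be chosen to depend
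holomorphically on $e$. Formula \eqref{theta} holds for these pairs too. Now
$\partial_1\log\vartheta$ is not constant, because the Fourier series of $\vartheta$ in $e_1$ has
more than one term. So $\RR^2$ is not constant, and the nearby real pairs with $\RR=1$ form a null
set. This set contains all nearby safe pairs. The pairs without a smooth spectral curve lie in a
proper algebraic subset, so {\bf S4} follows by a countable covering.

Finally let $n=3$. A smooth real cubic with an oval has two real components. So its period lattice
is $\Z+\tau\Z$ with $\tau$ imaginary, and all its half-periods are fixed by conjugation. Since $L$
is isomorphic to its conjugate, we get $2\operatorname{Im}e\in|\tau|\Z$. By \eqref{theta} and
$\RR=1$, the function $t\mapsto\log|\vartheta(e+t)|$ of the real variable $t$ is critical at
$t=0$. With $\rho=\exp(\pi i\tau)\in\,]0,1[$, Jacobi's product formula is
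$$\vartheta(e)=\prod_{k\geq1}(1-\rho^{2k})\big(1+\rho^{2k-1}\exp(2\pi ie)\big)
\big(1+\rho^{2k-1}\exp(-2\pi ie)\big).$$
The derivative of the modulus of each nonconstant factor, with respect to $\operatorname{Re}e$, has
the sign of $-\sin(2\pi\operatorname{Re}e)$. Hence $2\operatorname{Re}e\in\Z$. So $2e$ is a period
and $\K\cong\K'$. By Lemma~\ref{l-S}, $V$ is reciprocal. Then $S[A_1,A_2]$ is a skew matrix of odd
size, and $\det([A_1,A_2])=0$.\qed

\subsection{Proof of Theorem~\ref{t-near} and Corollary~\ref{c-main}}\label{s-proof2}

All constants below depend only on $B$. Write $M(\xi)=A_\xi-\al(A_\xi)I$, and let
$\delta=\delta(\xi,\xi')$ be the distance on the sphere. For $A$ near $B$, the eigenvalue $0$ of
$M(\xi)$ is simple and strictly dominant, and
\begin{equation}\label{gap}
u^TM(\xi)u\leq-c|u|^2\qquad\text{for all }u\perp x(\xi).
\end{equation}
For $A=B$, the derivative of $x(\xi)$ in a direction $\eta$ vanishes only if $x(\xi)$ is an
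eigenvector of $B_\eta$. Also $x(-\xi)\perp x(\xi)$. So regularity makes $\xi\mapsto[x(\xi)]$ an
embedding into $\R\PP^{n-1}$. This persists for $A$ near $B$, and therefore
\begin{equation}\label{emb}
1-|x(\xi)^Tx(\xi')|\geq c\,\delta^2 .
\end{equation}
Since $|x|=1$ we have $l\,dx=(l-x^T)dx$, and this form is $O(|A-B|)$ in the $C^1$ norm. Stokes'
theorem for loops of length at most one, and the trivial estimate for the others, give
$\HH\leq C|A-B|$.

\medskip
\noindent{\bf Proof of the upper bound.}
Let $\HH>0$. Choose a loop $\gamma$ with $\oint_\gamma l\,dx\leq-\HH|\gamma|^2/2$. Its length
satisfies $|\gamma|\leq C|A-B|/\HH$. Divide it into $k\geq1/\HH$ arcs of equal length by points
$\xi_0,\dots,\xi_k=\xi_0$. These arcs are short, so
$$\sum_{j=1}^k\log|l(\xi_j)x(\xi_{j-1})|
=-\oint_\gamma l\,dx+O\Big(\frac{|\gamma|^2}k\Big).$$
The right-hand side is positive once $k\geq C/\HH$. The product of the projections
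$x(\xi_j)l(\xi_j)$, $j=k,\dots,1$, then has spectral radius greater than one. These projections are
the limits of $e^{tM(\xi_j)}$ as $t\to\infty$. So, for large $t$ and then for small $\eps>0$,
periodic switching among the $k$ Hurwitz matrices $M(\xi_j)-\eps I$ has an unbounded
trajectory.\qed

\noindent{\bf Proof of the lower bound.}
Fix a small $\eps>0$, and take $A$ so close to $B$ that $l-x^T$ has $C^1$ norm at most $\eps$. Let
$\M\subset V$ consist of $k$ Hurwitz matrices, with $k\HH\leq\eps$. Each of them has the form
$rM(\xi)-sI$ with $r\geq0$ and $s>0$, where $\xi$ belongs to a set $\Xi$ of at most $k$ points. We
construct a common Lyapunov function.

Join any two points of $\Xi$ by a shortest arc $[\xi,\xi']$, using the same arc in both directions.
Give the oriented edge from $\xi$ to $\xi'$ the cost $\int_{[\xi,\xi']}l\,dx+\eps\delta^2$. A simple
cycle $\gamma$ has at most $k$ edges. By the Cauchy--Schwarz inequality its cost is at least
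$(\eps/k-\HH)|\gamma|^2\geq0$. So the least cost $\varphi(\xi)$ of a path from a fixed point of
$\Xi$ to $\xi$ is finite. It satisfies $\varphi=O(\eps)$ and
\begin{equation}\label{pot}
\Big|\varphi(\xi')-\varphi(\xi)-\int_{[\xi,\xi']}l\,dx\Big|\leq\eps\delta^2 .
\end{equation}

Put $\beta=e^{2\varphi}$. On the union $Y$ of the lines $\R x(\xi)$, $\xi\in\Xi$, define
$$f(y)=t^2(\beta-1),\qquad G(y)=2t(\beta\,l-x^T),\qquad\text{for }y=t\,x(\xi).$$
We claim that, for all $y,y'\in Y$,
\begin{equation}\label{whitney}
\begin{aligned}
|G(y')-G(y)|&\leq C\eps|y'-y|,\\
|f(y')-f(y)-G(y)(y'-y)|&\leq C\eps|y'-y|^2 .
\end{aligned}
\end{equation}
Write $y'=t'x'$, with primes referring to $\xi'$, and choose the signs so that $x^Tx'\geq0$. For
small $\delta$, the vector $x'$ is then the continuation of $x$ along $[\xi,\xi']$. When $\delta$ is
bounded below, the estimates that follow hold for either sign. By \eqref{emb},
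$$|y'-y|^2\geq c\big((t'-t)^2+(t^2+t'^2)\delta^2\big).$$
The functions $\beta-1$ and $\beta l-x^T$ are $O(\eps)$, and their increments are $O(\eps\delta)$.
This gives the first inequality in \eqref{whitney}. Next,
$$(l-x^T)x'=(l-x^T)(x'-x)=\int_{[\xi,\xi']}l\,dx+O(\eps\delta^2).$$
Together with \eqref{pot} and $x^Tx'=1+O(\delta^2)$, this yields
$$(\beta l-x^T)x'=\beta(l-x^T)x'+(\beta-1)x^Tx'=\frac{\beta+\beta'}2-1+O(\eps\delta^2).$$
Consequently
$$f(y')-f(y)-G(y)(y'-y)
=(t'-t)\big(t'(\beta'-1)-t(\beta-1)\big)+O(\eps|tt'|\delta^2),$$
which gives the second inequality.

By the $C^{1,1}$ form of Whitney's extension theorem (see \cite{LG}), \eqref{whitney} implies that
$f$ extends to $\R^n$, with a differential $Df$ that equals $G$ on $Y$ and has Lipschitz constant
$O(\eps)$. Set $w(z)=|z|^2+f(z)$. Since $f(0)=0$ and $Df(0)=0$, for small $\eps$ we have
$$\tfrac12|z|^2\leq w(z)\leq2|z|^2,\qquad Dw(z)z\geq|z|^2 .$$
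Let $\xi\in\Xi$, and write $z=tx(\xi)+u$ with $u\perp x(\xi)$. Then $M(\xi)z=M(\xi)u$, and the row
$Dw(tx(\xi))=2t\beta\,l(\xi)$ annihilates this vector. By \eqref{gap}, for small $\eps$,
$$Dw(z)M(\xi)z=\big(Dw(z)-Dw(tx(\xi))\big)M(\xi)u
\leq2u^TM(\xi)u+C\eps|u|^2\leq0 .$$
So the derivative of $w$ along the mode $rM(\xi)-sI$ is at most $-s|z|^2$, and the system is \guas.
The choice of $\eps$ depends only on $B$. Hence $N(V)>\eps/\HH$ if $\HH>0$, and $N(V)=\infty$ if
$\HH=0$.\qed

\noindent{\bf Proof of Corollary~\ref{c-main}.}
(i) By Theorem~\ref{t-near}, $N(V)\geq c/(C|A-B|)$, which exceeds $k$ for $A$ near $B$.

(ii) If $m\leq n-2$, let $B$ be the tuple \eqref{arrow}. If $(m,n)=(2,3)$, take the regular pair
$B_1=\mathrm{diag}(1,-1,0)$, $B_2=e_1e_2^T+e_2e_1^T$. In both cases the last row and column of each
$B_i$ vanish. So $B$ satisfies \eqref{rec} with $S=\mathrm{diag}(1,\dots,1,-1)$.

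Let $A$ be a nearby tuple satisfying \eqref{rec} with the same $S$. Then $l=x^TS/(x^TSx)$, so
$l\,dx=\frac12d\log(x^TSx)$ and $\HH=0$. By Theorem~\ref{t-near}, $V$ is safe. By
Remark~\ref{r-gen} we can choose $A$ so that $X_V$ is smooth if $m=2$, and $V$ is nodal if $m\geq3$.
Then $V$ contains a pair with a smooth spectral curve. By Lemma~\ref{l-S}(a), the indefinite matrix
$S$ is the only solution of \eqref{rec} for this pair, up to a factor. So $V$ is not symmetrizable.

(iii) Let $B$ be a symmetric pair with a smooth spectral curve. Consider $A=B+Z$, where
$Z=(Z_1,Z_2)$ ranges over a small ball centered at the origin in the space of pairs of skew
matrices. This ball has dimension $n(n-1)$. Changing $Z$ into $-Z$ transposes $A$, which exchanges
$x$ and $l$. So $\log\RR$ is a continuous odd function of $Z$.

Suppose that $A$ is reciprocal. By compactness and Lemma~\ref{l-S}(a) applied to $B$, the matrix $S$
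is close to $I$ after rescaling. Then $Z$ is determined by $S$, through the equations
$$SZ_i+Z_iS=B_iS-SB_i,\qquad i=1,2.$$
So the reciprocal pairs lie in a closed semialgebraic subset of the ball, invariant under
$Z\mapsto-Z$, of dimension at most $n(n+1)/2-1$. For $n\geq4$ this is at most $n(n-1)-3$, and the
complement of the subset is path connected. Along a path from $Z$ to $-Z$ in the complement,
$\log\RR$ vanishes somewhere. By Theorem~\ref{t-near}, the corresponding pair is safe.

It remains to prove the last assertion. In both cases $V$ contains a pair with a smooth spectral
curve that is not symmetrizable. Let $V'$ be the span of this pair and $I$, and suppose that every
finite Hurwitz subset of $V'$ has a quadratic \lf. By compactness, there is a positive semidefinite
$Q$ of trace one such that $A^TQ+QA$ is negative semidefinite for all Hurwitz $A\in V'$. By
continuity the same holds for $M=A-\al(A)I$, with $A\in V'$ arbitrary. If $Mx=0$ then
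$x^T(M^TQ+QM)x=0$, and hence $M^TQx=0$. This holds along an oval of $X_{V'}$, so it holds on the
whole curve. By Lemma~\ref{l-S}, $Q$ satisfies \eqref{rec} on $V'$ and is invertible. So $V'$ is
symmetrizable, a contradiction.\qed

{\small
\begin{thebibliography}{99}

\bibitem{ABL} A.~A. Agrachev, Y.~Baryshnikov and D.~Liberzon. On robust Lie-algebraic stability
conditions for switched linear systems. {\em Systems Control Lett.}, 61:347--353, 2012.

\bibitem{AL} A.~A. Agrachev and D.~Liberzon. Lie-algebraic stability criteria for switched systems.
{\em SIAM J. Control Optim.}, 40:253--269, 2001.

\bibitem{BBM} M.~Balde, U.~Boscain and P.~Mason. A note on stability conditions for planar switched
systems. {\em Internat. J. Control}, 82:1882--1888, 2009.

\bibitem{BV} J.~A. Ball and V.~Vinnikov. Zero-pole interpolation for matrix meromorphic functions on
a compact Riemann surface and a matrix Fay trisecant identity. {\em Amer. J. Math.}, 121:841--888,
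1999.

\bibitem{Bea} A.~Beauville. Determinantal hypersurfaces. {\em Michigan Math. J.}, 48:39--64, 2000.

\bibitem{Berry} M.~V. Berry. Quantal phase factors accompanying adiabatic changes. {\em Proc. Roy.
Soc. London Ser. A}, 392:45--57, 1984.

\bibitem{BM} J.~Bochi and I.~D. Morris. A Poincar\'e--Bendixson theorem for Bebutov shifts and
applications to switched systems. arXiv:2601.05863.

\bibitem{Bos} U.~Boscain. Stability of planar switched systems: the linear single input case.
{\em SIAM J. Control Optim.}, 41:89--112, 2002.

\bibitem{Dim} A.~Dimca. {\em Singularities and Topology of Hypersurfaces}. Springer, 1992.

\bibitem{Dob} M.~Dobovi\v{s}ek. Simultaneous symmetrization. {\em Linear Algebra Appl.},
383:107--112, 2004.

\bibitem{Fay} J.~D. Fay. {\em Theta Functions on Riemann Surfaces}. Lecture Notes in Math. 352,
Springer, 1973.

\bibitem{GW} J.~C. Garrison and E.~M. Wright. Complex geometrical phases for dissipative systems.
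{\em Phys. Lett. A}, 128:177--181, 1988.

\bibitem{Kak} S.~Kakutani. Some characterizations of Euclidean space. {\em Japan. J. Math.},
16:93--97, 1939.

\bibitem{Lax} P.~D. Lax. Differential equations, difference equations and matrix theory.
{\em Comm. Pure Appl. Math.}, 11:175--194, 1958.

\bibitem{LG} E.~Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a
Hilbert space. {\em Geom. Funct. Anal.}, 19:1101--1118, 2009.

\bibitem{Lib} D.~Liberzon. Commutation relations and stability of switched systems: a personal
history. arXiv:2304.11155.

\bibitem{LHM} D.~Liberzon, J.~P. Hespanha and A.~S. Morse. Stability of switched systems: a
Lie-algebraic condition. {\em Systems Control Lett.}, 37:117--122, 1999.

\bibitem{Mor} I.~D. Morris. Stability with respect to periodic switching laws does not imply global
stability under arbitrary switching. arXiv:2510.08074.

\bibitem{RR} H.~Radjavi and P.~Rosenthal. {\em Simultaneous Triangularization}. Springer, 2000.

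\bibitem{Rok} V.~A. Rokhlin. Complex topological characteristics of real algebraic curves.
{\em Russian Math. Surveys}, 33(5):85--98, 1978.

\bibitem{SLL} I.~O. Shevchenko, J.~Liu and X.~Liu. Uniform stability of continuous-time switched
linear systems is undecidable. arXiv:2612.44214.

\bibitem{Vin} V.~Vinnikov. Complete description of determinantal representations of smooth
irreducible curves. {\em Linear Algebra Appl.}, 125:103--140, 1989.

\end{thebibliography}
}

\end{document}
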